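# Sharp Training Complexity of Boundary Losses for Physics-Informed Networks on Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how the boundary loss affects the cost of training a physics-informed network for an elliptic problem of order $2s$ on a $d$-dimensional manifold. We consider networks with one hidden layer of $\mathrm{ReLU}^k$ type. With an $\mathcal H^\beta$ boundary penalty, $0\le\beta\le 2s-\frac12$, Dirichlet data of frequency $q$ require $q^{2k+d-2-2\beta}$ stable descent steps in the worst case. The exponent is sharp, and on surfaces the bounds match up to constants. The lower bound allows feature learning and holds for every width, initialization scale, penalty weight and choice of coordinatewise learning rates. Hence the spectral trace loss of Zhou and Shi is faster than the best weighted $L^2$ penalty by a factor $q^{4s-1}$, up to a logarithm. No stronger boundary loss improves the worst-case exponent. We also prove that gradient descent on the sampled spectral loss attains the minimax $\mathcal H^{2s}$ rate in the interior and boundary sample sizes. Near the minimal sample size, least-squares spectral coefficients retain the speedup, while Monte Carlo coefficients lose it in the wide limit.

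## 1 Introduction

Physics-informed neural networks (PINNs) solve a differential equation by minimizing its residuals over a class of networks [2]. When the domain has a boundary, one must decide how to measure the boundary residual. Let $\mathcal M$ be a compact $d$-dimensional manifold, and consider
$$
\mathcal Lu=f\ \text{ in }\mathcal M,\qquad \gamma_ju=g_j\ \text{ on }\partial\mathcal M,\quad 0\le j<s,\tag{1}
$$
where $\mathcal L$ is elliptic of order $2s$ and $\gamma_j$ is the $j$-th normal derivative. Stability in $\mathcal H^{2s}(\mathcal M)$ requires control of $\gamma_0u-g_0$ in $\mathcal H^{2s-1/2}(\partial\mathcal M)$. The usual loss contains only an $L^2$ penalty [3, 4].

Zhou and Shi [1] proposed to compute the trace norm from the Laplace–Beltrami eigenfunctions of the boundary. They observed faster training and much smaller errors for oscillatory data. Their analysis concerns an exact minimizer and ends with an error decomposition. A convergence rate is left open.

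Stability alone cannot explain these observations. On frequencies up to $q$, the $L^2$ penalty dominates the squared trace norm once it is multiplied by $q^{4s-1}$. Weighted penalties do yield error bounds on suitably restricted network classes [5], and much practical work is devoted to choosing the weights [6, 7]. The question is therefore whether the spectral loss achieves anything that a good weight, learning rate or initialization cannot.

Our first contribution answers this question. For networks with one hidden layer and an activation of degree $k$, the worst-case number of steps needed for boundary data of frequency $q$ is as follows. The entries are sharp up to a logarithm, and up to constants when $d=2$.

| Boundary loss, with the best weight | Descent methods | Methods with momentum |
|---|---|---|
| $L^2$ | $q^{2k+d-2}$ | $q^{(2k+d-2)/2}$ |
| $\mathcal H^\beta$, $0\le\beta\le2s-\frac12$ | $q^{2k+d-2-2\beta}$ | $q^{(2k+d-2-2\beta)/2}$ |
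| trace norm | $q^{2k+d-1-4s}$ | $q^{(2k+d-1-4s)/2}$ |

The lower bounds (Theorem 1) involve no linearization and no bound on the parameters. They rest on the fact that the normalized columns of the network Jacobian lie in one compact set, whatever the width and the parameters. Consequently, the response of the network to oscillatory data is always small compared with its response to finitely many fixed functions. The latter response limits the step size. A scalar weight multiplies both responses, whereas a spectral weight changes their ratio.

The upper bounds (Theorem 2) are attained by gradient descent and by Nesterov's method at polynomial width. For linearized training, Theorem 3 extends the comparison to arbitrary architectures, adaptive pointwise weights and resampling.

The dependence of training speed on frequency is well understood for kernel and linear models, both in regression [8] and for PINNs [6, 9]. The use of Sobolev losses and related operators as preconditioners is also known [10–13]. The closest work is that of Lu, Blanchet and Ying [10], who show that a Sobolev objective shortens kernel gradient descent while retaining optimal statistical rates. They assume that the kernel and the differential operators are simultaneously diagonalizable, which generally fails in the presence of a boundary term. Outside the kernel regime, [14, 15] bound the learning of high frequencies under regularity or boundedness hypotheses along the trajectory. We know of no earlier bound with a sharp exponent that is uniform over widths, initializations and coordinatewise learning rates.

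Our second contribution is a convergence-rate theorem for the sampled spectral loss (Theorem 4). It controls the approximation, sampling, truncation and optimization errors together, and it is minimax optimal. The fast rates in [16–18] concern closed manifolds or exactly imposed boundary conditions. Zhao and Lu [19] treat soft boundary conditions, with the error measured by the $L^2$-type PINN loss. Bonito, DeVore, Petrova and Siegel [4] determine optimal recovery rates from exact data without analyzing training. Theorem 4 bounds the full $\mathcal H^{2s}$ error of the network that gradient descent produces. Theorem 5 shows that the choice of quadrature for the spectral coefficients affects the training exponent.

Section 2 gives the assumptions, losses, networks and training methods. Section 3 states the complexity results, Section 4 treats sampled data, and Section 5 concludes. All proofs are in the Appendix.

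## 2 Preliminaries

### 2.1 Assumptions on the Manifold and the Equation

Let $\mathcal M\subset\mathbb R^D$ be a compact smooth embedded manifold of dimension $d\ge2$, with nonempty smooth boundary, contained in the ball $\{|x|<R_0\}$. The case $d=D$ is allowed. We write $\mu$ and $\nu$ for the normalized volume measures of $\mathcal M$ and $\partial\mathcal M$, and $\mathcal H^t$ for the $L^2$-Sobolev spaces.

**Assumption 1.** The linear differential operator $\mathcal L$ has order $2s$ and smooth coefficients. For every $t\ge2s$, the map
$$
(\mathcal L,\gamma_0,\dots,\gamma_{s-1}):\ \mathcal H^t(\mathcal M)\to\mathcal H^{t-2s}(\mathcal M)\times\prod_{j<s}\mathcal H^{t-j-1/2}(\partial\mathcal M)
$$
is an isomorphism.

This holds when $\mathcal L$ is properly elliptic and (1) is uniquely solvable [20, Chapter 2]. We denote the solution by $u^*$ and the trace orders by
$$
\beta_j^*=2s-j-\tfrac12,\qquad \beta^*=\beta_0^*.
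$$

### 2.2 Boundary Losses

Let $(\lambda_i,\psi_i)$ be the orthonormal Laplace–Beltrami eigenpairs of $\partial\mathcal M$. Put $\omega_i=(1+\lambda_i)^{1/2}$ and $\|h\|_{\mathcal H^t(\partial\mathcal M)}^2=\sum_i\omega_i^{2t}\langle h,\psi_i\rangle^2$.

Every loss below has the form
$$
\mathcal J(u)=\tfrac12\|\mathcal Ru-y\|^2,
$$
where $\mathcal R$ is a bounded linear map from $C^{2s}(\mathcal M)$ to a Hilbert space. For exact data, $y=\mathcal Ru^*$. For $0\le\beta\le\beta^*$ and weights $\alpha_j>0$, the *loss of order $\beta$* is given by
$$
\|\mathcal Rv\|^2=\|\mathcal Lv\|_{L^2}^2+\sum_{j<s}\alpha_j\|\gamma_jv\|_{\mathcal H^{(\beta-j)_+}}^2.\tag{2}
$$
The case $\beta=0$ is the standard PINN loss. The case $\beta=\beta^*$ with unit weights is the *trace loss*.

A *pointwise loss* is given by
$$
\|\mathcal Rv\|^2=Q_0(\mathcal Lv,\gamma_1v,\dots,\gamma_{s-1}v)+\alpha_0\int_{\partial\mathcal M}v^2\,d\widehat\nu,\tag{3}
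$$
where $Q_0$ is any nonnegative quadratic form and $\widehat\nu$ is a probability measure. This includes the usual collocation losses.

### 2.3 The Network Architecture

Fix an integer $k\ge2s+2$ and a number $\varrho\ge0$. We use the networks
$$
u_\theta(x)=\frac1{\sqrt N}\sum_{i=1}^Na_i\,\sigma(w_i\cdot x+b_i),\qquad \sigma(t)=t_+^k+\varrho\,t^k,\tag{4}
$$
and train all parameters $\theta=(a_i,w_i,b_i)_{i\le N}$. The activation is $\mathrm{ReLU}^k$ for $\varrho=0$ and a leaky version for $\varrho>0$. We write $\mathcal J(\theta)=\mathcal J(u_\theta)$, and $J_\theta$ for the derivative of $\theta\mapsto u_\theta$. Set
$$
\tau=k+\frac{d-1}2,\qquad p(\beta)=2k+d-2-2\beta,\qquad p^*=p(\beta^*)=2(\tau-2s).
$$

**Assumption 2.** The following hold for both $\Sigma=\mathcal M$ and $\Sigma=\partial\mathcal M$.

1. Each coordinate function vanishes either on all of $\Sigma$ or on no nonempty open subset of $\Sigma$.
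2. If $\varrho=0$, then $\Sigma$ meets the relative interior of its convex hull.

The first condition holds after almost every translation of $\mathcal M$. The second is void for the leaky activation. For $\mathrm{ReLU}^k$, it holds on nonconvex Euclidean domains and on the half-torus of [1]. Both assumptions are in force throughout, although Assumption 2 is needed only for Theorem 1.

In the *standard initialization*, $N$ is even and $N/2$ pairs $(w_i,b_i)$ are drawn independently from the uniform law $\pi$ on $\mathbb S^{D-1}\times[-2R_0,2R_0]$. Each pair is used twice, with $a_i=1$ and $a_i=-1$. Thus $u_{\theta_0}=0$.

### 2.4 Training Trajectories

The upper bounds concern the iteration
$$
\vartheta_t=\theta_t+\mathfrak m_t(\theta_t-\theta_{t-1}),\qquad\theta_{t+1}=\vartheta_t-\eta\nabla\mathcal J(\vartheta_t),\qquad\theta_{-1}=\theta_0.\tag{5}
$$
Gradient descent has $\mathfrak m_t=0$, and Nesterov's method has $\mathfrak m_t=(t-1)_+/(t+2)$. The lower bounds concern a much larger class.

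**Definition 1.** Fix $\Lambda\ge1$. Let $\theta_0,\dots,\theta_T$ be parameters, and let $P_0,\dots,P_{T-1}$ be positive diagonal matrices of learning rates such that
$$
\|\mathcal RJ_\theta P_t^{1/2}\|^2\le\Lambda\qquad\text{for all }\theta\text{ on the segment }[\theta_t,\theta_{t+1}].\tag{6}
$$
Put $E_t=|P_t^{-1/2}(\theta_{t+1}-\theta_t)|^2$. The sequence is a *descent trajectory* if $\sum_tE_t\le\Lambda\mathcal J(\theta_0)$. It is a *momentum trajectory* if $\max_tE_t\le\Lambda\mathcal J(\theta_0)$.

Condition (6) bounds the preconditioned Gauss–Newton matrix. For a linear model, $\Lambda=2$ is the classical stability threshold; here any fixed $\Lambda$ is allowed.

The descent condition holds for steps $\theta_{t+1}=\theta_t-P_t\nabla\mathcal J(\theta_t)$ that satisfy the Armijo inequality $\mathcal J(\theta_{t+1})\le\mathcal J(\theta_t)-E_t/\Lambda$. The matrices $P_t$ may be chosen adaptively, as in AdaGrad or RMSProp, and may even depend on $u^*$. The momentum condition holds whenever the sum of the loss and the kinetic energy is nonincreasing.

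## 3 Main Training Complexity Results

The data are exact in this section. We begin with the lower bounds.

**Theorem 1.** There are $c>0$, a weak neighborhood $\mathcal N$ of $\nu$, and, for each integer $q\ge2$, smooth functions $U_q,V_q$ with
$$
\|U_q\|_{\mathcal H^t}\asymp\|V_q\|_{\mathcal H^t}\asymp q^{t-2s},\qquad 2s\le t\le\tau,
$$
for which the following holds. Let $\theta_0,\dots,\theta_T$ be a descent trajectory of a network (4) of any width, such that
$$
u_{\theta_0}=0,\qquad\|u_{\theta_T}-u^*\|_{\mathcal H^{2s}}\le c\,\|u^*\|_{\mathcal H^{2s}}.\tag{7}
$$

(i) Let $u^*$ be a nonzero multiple of $U_q$. For the loss of order $\beta$ with any weights,
$$
T\gtrsim q^{p(\beta)}/\log q.
$$
The same bound with $\beta=0$ holds for every pointwise loss with $\widehat\nu\in\mathcal N$. If $d=2$, the logarithm can be omitted.

(ii) Let $u^*$ be a nonzero multiple of $V_q$. Let $\|\mathcal Rv\|^2=\|\mathcal Lv\|_{L^2}^2+Q(\gamma_0v,\dots,\gamma_{s-1}v)$, where $Q$ is any nonnegative quadratic form for which $\|v\|^2_{L^2(\mathcal M)}\le\Lambda\|\mathcal Rv\|^2$. Then
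$$
T\gtrsim q^{p^*}/\log q.
$$

For momentum trajectories, both statements hold with $T^2$ in place of $T$.

**Remark 1.** The functions $U_q$ and $V_q$ do not depend on the width, the initialization or the algorithm. The neighborhood $\mathcal N$ does not depend on $q$, so a sufficiently large fixed number of random collocation points gives $\widehat\nu\in\mathcal N$ with high probability.

In (i), the accuracy requirement may be replaced by a relative $L^2(\partial\mathcal M)$ error of at most $\frac12$. If $d=2$ and $\varrho>0$, the boundary value of $U_q$ may be taken proportional to $\sin(q\phi)$ on a boundary circle. These are the boundary data of the high-frequency experiment in [1].

The next result shows that the exponents are attained.

**Theorem 2.** Let $2s<r\le\tau$, $\|u^*\|_{\mathcal H^r}\le1$, $0\le\beta\le\beta^*$, $\kappa\ge2$ and $0<\delta<1$. Use the standard initialization and the loss of order $\beta$, with
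$$
\alpha_j=\kappa^{2(\beta_j^*-(\beta-j)_+)},\qquad\eta=c/\alpha_0,
$$
where $c$ is a small constant. Run $T=\lceil\kappa^{p(\beta)}\rceil$ steps of gradient descent, or $T=\lceil\kappa^{p(\beta)/2}\rceil$ steps of Nesterov's method. If $N\ge C_\delta\kappa^C$, then with probability at least $1-\delta$,
$$
\|u_{\theta_T}-u^*\|_{\mathcal H^{2s}}\lesssim\kappa^{-(r-2s)}.
$$
On the same event, the iterates form a descent trajectory or a momentum trajectory, respectively, with $\Lambda=18$.

Taking $r=\tau$ and $\kappa$ a large multiple of $q$ shows that Theorem 1(i) is sharp. Taking $q\asymp\kappa\asymp\varepsilon^{-1/(r-2s)}$, with $u^*=U_q/\|U_q\|_{\mathcal H^r}$ for the lower bound, gives the following consequence.

**Corollary 1.** Fix $\Lambda\ge18$ and $2s<r\le\tau$. Let $T_\beta(\varepsilon)$ be the number of steps that a descent trajectory for the loss of order $\beta$ needs to reach $\mathcal H^{2s}$ error $\varepsilon$. Here we minimize over widths, weights and trajectories with $u_{\theta_0}=0$, and take the worst case over the unit ball of $\mathcal H^r$. For small $\varepsilon$,
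$$
\frac{\varepsilon^{-p(\beta)/(r-2s)}}{\log(1/\varepsilon)}\ \lesssim\ T_\beta(\varepsilon)\ \lesssim\ \varepsilon^{-p(\beta)/(r-2s)}.
$$
The logarithm can be omitted if $d=2$. For momentum trajectories, both bounds are replaced by their square roots.

**Remark 2.** The order $\beta^*$ chosen in [1] is a threshold. Every smaller order has a worse exponent, and by Theorem 1(ii) no stronger boundary loss has a better one. At $\beta=\beta^*$, the weights and the step size in Theorem 2 do not depend on the target accuracy. For a second-order equation on a surface with $k=4$, frequency $q$ costs order $q^8$ steps with the best $L^2$ penalty and order $q^5$ steps with the trace loss.

We now turn to other architectures and to losses that change during training. Gradient descent for a network linearized at initialization is gradient descent in the reproducing kernel Hilbert space of its tangent kernel [21]. In that setting, the comparison requires no knowledge of the spectrum of the kernel.

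**Theorem 3.** Let $\mathbb H$ be any Hilbert space that embeds continuously in $C^{2s}(\mathcal M)$ and contains a function with no zero on $\partial\mathcal M$. Let $u^*$ be a smooth solution of (1) with $f=0$ and $g_j=0$ for $j\ge1$. Suppose that
$$
u_{t+1}=u_t-\eta_t\mathcal R_t^*\mathcal R_t(u_t-u^*),\qquad u_0=0,
$$
where the $\mathcal R_t$ are arbitrary pointwise losses, adjoints are taken in $\mathbb H$, and $\eta_t\|\mathcal R_t\|_{\mathbb H}^2\le2-c_0$ for some $c_0>0$. Let $u'_t$ be gradient descent in $\mathbb H$ on the trace loss, started at zero with a small constant step size. Then, for all $T,T'\ge1$,
$$
\|u'_{T'}-u^*\|_{\mathcal H^{2s}}\lesssim\|u_T-u^*\|_{\mathcal H^{2s}}+\sqrt{T/T'}\,\|g_0\|_{L^\infty}.
$$

**Remark 3.** For $g_0=\sin(q\phi)$, one has $\|g_0\|_{L^\infty}\asymp q^{-\beta^*}\|u^*\|_{\mathcal H^{2s}}$. Suppose that some stable scheme of reweighting or resampling reaches relative error $\varepsilon$ in $T$ steps. Then the trace loss reaches relative error $C\varepsilon$ in $\lceil\varepsilon^{-2}q^{-(4s-1)}T\rceil$ steps. This applies to the linearization of the GeLU convolutional network used in [1], at any depth and width.

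## 4 Convergence Rates for the Sampled Spectral Loss

Draw $x_1,\dots,x_n$ from $\mu$ and $y_1,\dots,y_m$ from $\nu$, all independently, with empirical measures $\mu_n$ and $\nu_m$. We observe
$$
\widetilde f(x_i)=f(x_i)+\varsigma_I\xi_i,\qquad\widetilde g_j(y_l)=g_j(y_l)+\varsigma_B\xi_{jl},
$$
where the $\xi$ are independent standard normal variables and $\varsigma_I,\varsigma_B\in[0,1]$. Exact data are included.

For a cutoff $\kappa$, let $\mathcal E_\kappa=\operatorname{span}\{\psi_i:\omega_i\le\kappa\}$. We consider two estimates $\widehat\Pi h$ of the projection of $h$ onto $\mathcal E_\kappa$:
$$
\widehat\Pi^{\rm MC}h=\sum_{\omega_i\le\kappa}\nu_m(h\psi_i)\,\psi_i,\qquad
\widehat\Pi^{\rm LS}h=\arg\min_{v\in \mathcal E_\kappa}\nu_m|v-h|^2.
$$
The Monte Carlo coefficients are those analyzed in [1]. For sufficiently many equispaced points on a circle, both estimates reduce to the FFT used in the experiments there. The sampled spectral loss is
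$$
\widehat{\mathcal J}_\kappa(u)=\frac12\,\mu_n|\mathcal Lu-\widetilde f|^2+\frac12\sum_{j<s}\big\|\widehat\Pi(\gamma_ju-\widetilde g_j)\big\|^2_{\mathcal H^{\beta_j^*}}.\tag{8}
$$

**Theorem 4.** Let $2s<r\le\tau$.

(i) Let $\|u^*\|_{\mathcal H^r}\le1$, $\kappa\ge2$ and $0<\delta<1$. Assume $N\ge C_\delta\kappa^C$, $n\ge C_\delta\kappa^d\log\kappa$, and
$$
m\ge C_\delta\kappa^{d-1}\log\kappa\ \text{ for }\widehat\Pi^{\rm LS},\qquad m\ge C_\delta\kappa^{4s+d-2}\log\kappa\ \text{ for }\widehat\Pi^{\rm MC}.
$$
From the standard initialization, with a small constant step size, run $T=\lceil\kappa^{p^*}\rceil$ steps of gradient descent or $T=\lceil\kappa^{p^*/2}\rceil$ steps of Nesterov's method on (8). With probability at least $1-\delta$,
$$
\|u_{\theta_T}-u^*\|_{\mathcal H^{2s}}\lesssim\kappa^{-(r-2s)}+\varsigma_I\sqrt{\frac{\kappa^d}n}+\varsigma_B\sqrt{\frac{\kappa^{4s+d-2}}m}.\tag{9}
$$
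For $\widehat\Pi^{\rm LS}$, large $n,m$ and a suitable $\kappa$, the right side is at most a constant times
$$
\Big(\frac{\varsigma_I^2}n\Big)^{\frac{r-2s}{2r-4s+d}}+\Big(\frac{\varsigma_B^2}m\Big)^{\frac{r-2s}{2r+d-2}}+\Big(\frac{\log n}n\Big)^{\frac{r-2s}d}+\Big(\frac{\log m}m\Big)^{\frac{r-2s}{d-1}}.\tag{10}
$$
The same holds for $\widehat\Pi^{\rm MC}$ when $\varsigma_B>0$ is fixed.

(ii) For every estimator, there is a $u^*$ in the unit ball of $\mathcal H^r$ such that, with probability at least $1/7$, the $\mathcal H^{2s}$ error is at least a constant times (10) with the logarithms removed.

**Remark 4.** For fixed positive noise levels, the first two terms of (10) dominate, so the rate is minimax optimal with no logarithmic loss. For exact data, the error decomposition in [1] contains terms of order $1/n$ and $1/m$ in the squared error. The rate (10) is faster than these when $r-2s>d/2$. No boundedness constraint on the network or its spectral tail is imposed.

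The larger sample size for $\widehat\Pi^{\rm MC}$ cannot be avoided, apart from the logarithm, if the full speedup is to be kept in the wide limit. The reason is that Monte Carlo quadrature aliases low frequencies into heavily weighted modes, which reduces the stable step size.

**Theorem 5.** Let $u^*=U_q$ with exact data, and fix any cutoff $\kappa\ge2$. Run gradient descent from zero in the infinite-width tangent space $\mathbb H$ of Lemma 2. Use (8) with $\widehat\Pi^{\rm MC}$, arbitrary positive weights on its terms, and $\eta\|\mathcal R\|_{\mathbb H}^2\le1$. With probability bounded below by a positive constant, reaching the accuracy in (7) requires
$$
T\gtrsim\frac{q^{p(0)}}{1+m\,q^{1-d}}.
$$

Thus, for $m\asymp q^{d-1}\log q$, Monte Carlo coefficients gain at most a logarithmic factor over the $L^2$ penalty. Least-squares coefficients gain $q^{4s-1}$ from the same number of points.

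## 5 Conclusion

For the networks (4), the order of the boundary loss determines the exponent of the training cost. Penalty weights, coordinatewise learning rates and feature learning do not change it. The trace norm is the weakest Sobolev penalty with the optimal exponent, and its sampled version yields a computable minimax optimal solver.

The results have three limits. Theorem 1 concerns one nonlinear layer, and deeper networks are covered only after linearization. Full-matrix preconditioners, such as Gauss–Newton methods, lie outside Definition 1. Finally, the upper bounds use a polynomial width that we have not optimized. It is natural to ask whether depth, beyond the linearized regime, can lower the exponents.

# Appendix

## A Notations

We write $A\lesssim B$ if $A\le CB$, and $A\asymp B$ if also $B\lesssim A$. Constants may depend on $\mathcal M,\mathcal L,\sigma,R_0,r,\beta,\Lambda,\delta$, and in Theorem 3 on $\mathbb H$ and $c_0$. They never depend on $q,\kappa,N,n,m,T$ or the weights. Exponents written as $C$ do not depend on $\delta$. The operator norm of $\mathcal R$ on $\mathbb H$ is $\|\mathcal R\|_{\mathbb H}$. The product $\langle\cdot,\cdot\rangle_\Sigma$ is taken with the normalized volume measure of $\Sigma$.

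We use the trace theorem, the inequality $\|\gamma_jv\|_{L^2}^2\lesssim\|v\|_{\mathcal H^j}\|v\|_{\mathcal H^{j+1}}$, and Weyl's law $\dim \mathcal E_\kappa\asymp\kappa^{d-1}$. We also use the scaled Sobolev inequality on a compact manifold of dimension $e$: for $t>e/2$ and $\kappa\ge1$,
$$
\|h\|_{L^\infty}\lesssim\kappa^{e/2}\|h\|_{t,\kappa},\qquad\|h\|_{t,\kappa}^2:=\|h\|_{L^2}^2+\kappa^{-2t}\|h\|_{\mathcal H^t}^2.\tag{11}
$$

## B Supplement for lower bound analysis

Two ideas in this section are borrowed. Small correlations between gradients and the target are used to prove hardness in [22], and the length of a trajectory is bounded by the decrease of the loss in [23]. The additional ingredient is inequality (15) below, which holds at every parameter.

### B.1 Proof of Theorem 1

Apply Lemma 1 below to $\partial\mathcal M$ and to $\mathcal M$, and call the resulting functions $G_q$ and $F_q$. Take $\mathcal N$ from the first application. Let $U_q$ solve (1) with $f=0$, $g_0=q^{-\beta^*}G_q$ and $g_j=0$ for $j\ge1$. Let $V_q=q^{-2s}F_q$. Their norms have the stated orders by Assumption 1 and (14).

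(i) Write $\gamma_0u^*=AG_q$, so that $\|u^*\|_{\mathcal H^{2s}}\asymp|A|q^{\beta^*}$. By (14), the trace theorem and (7),
$$
|\langle u_{\theta_T}-u^*,G_q\rangle_{\partial\mathcal M}|\lesssim q^{-\beta^*}\|u_{\theta_T}-u^*\|_{\mathcal H^{2s}}\lesssim c|A|.
$$
For small $c$, it follows that
$$
|\langle u_{\theta_T},G_q\rangle_{\partial\mathcal M}|\ge|A|/2.\tag{12}
$$
This also follows from a relative $L^2(\partial\mathcal M)$ error of at most $\frac12$.

For the loss (2), put $\widehat\nu=\nu$. For both (2) and (3), we then have $\|\mathcal Rv\|^2\ge\alpha_0\|v\|^2_{L^2(\widehat\nu)}$. Hence (6) gives
$$
\|J_\theta P_t^{1/2}\|_{\ell^2\to L^2(\widehat\nu)}\le(\Lambda/\alpha_0)^{1/2},\qquad\theta\in[\theta_t,\theta_{t+1}].
$$
Integrate (15) along each segment and use $u_{\theta_0}=0$. This yields
$$
|\langle u_{\theta_T},G_q\rangle_{\partial\mathcal M}|\lesssim\epsilon_q\,\alpha_0^{-1/2}\sum_{t<T}\sqrt{E_t}.\tag{13}
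$$

Only the $\gamma_0$ term contributes to $\mathcal J(\theta_0)=\frac12\|\mathcal Ru^*\|^2$. Thus $\mathcal J(\theta_0)\lesssim\alpha_0A^2q^{2\beta}$, where for (3) we use $\|G_q\|_{L^\infty}\lesssim1$. For a descent trajectory, the Cauchy–Schwarz inequality gives
$$
\sum_{t<T}\sqrt{E_t}\le\big(T\Lambda\mathcal J(\theta_0)\big)^{1/2}\lesssim\sqrt{T\alpha_0}\,|A|\,q^\beta.
$$
Both $\alpha_0$ and $A$ cancel when this is combined with (12) and (13). We obtain $T\gtrsim\epsilon_q^{-2}q^{-2\beta}$. Since $\partial\mathcal M$ has dimension $e=d-1$, this is the assertion.

(ii) Write $u^*=AF_q$. Its boundary data vanish, so $\mathcal J(\theta_0)\lesssim A^2q^{4s}$. As above, (7) and (14) give $|\langle u_{\theta_T},F_q\rangle_{\mathcal M}|\ge|A|/2$. The hypothesis on $Q$ and (6) give $\|J_\theta P_t^{1/2}\|_{\ell^2\to L^2(\mu)}\le\Lambda$. The same calculation yields $T\gtrsim\epsilon_q^{-2}q^{-4s}$, now with $e=d$.

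For a momentum trajectory, $\sum_t\sqrt{E_t}\le T(\Lambda\mathcal J(\theta_0))^{1/2}$. This replaces $T$ by $T^2$ in both parts. ∎

### B.2 A frequency bound at every parameter

**Lemma 1.** Let $\Sigma\in\{\mathcal M,\partial\mathcal M\}$ have dimension $e$. Put
$$
\epsilon_q=q^{-(2k+e-1)/2}\sqrt{\log q},
$$
with the logarithm omitted if $e=1$. There are a weak neighborhood $\mathcal N$ of the normalized volume measure, and smooth functions $G_q$ supported away from $\partial\Sigma$, with $\|G_q\|_{L^2}=1$, $\|G_q\|_{L^\infty}\lesssim1$ and
$$
\|G_q\|_{\mathcal H^t}\asymp q^t,\qquad|\langle v,G_q\rangle_\Sigma|\lesssim q^{-t}\|v\|_{\mathcal H^t(\Sigma)},\qquad0\le t\le k+d.\tag{14}
$$
Moreover, for every width, every parameter $\theta$, every direction $h$, every positive diagonal matrix $P$ and every probability measure $\widehat\nu\in\mathcal N$,
$$
|\langle J_\theta h,G_q\rangle_\Sigma|\lesssim\epsilon_q\,\|J_\theta P^{1/2}\|_{\ell^2\to L^2(\widehat\nu)}\,|P^{-1/2}h|.\tag{15}
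$$

*Proof.* **Step 1: the columns of the Jacobian.** Choose a closed coordinate cube $O\cong[0,1]^e$ in the interior of $\Sigma$. If $\varrho=0$, choose it inside the relative interior of the convex hull of $\Sigma$. We may assume that the volume measure has constant density on $O$: replace the first coordinate by the integral of the density in that coordinate, then shrink and rescale the cube.

Let $\mathcal A$ be the set of restrictions $\ell$ of affine functions to $\Sigma$ with $\|\ell\|_{L^\infty(\Sigma)}=1$. If $\varrho=0$, require in addition that $\max_O\ell\ge0$. This is a compact subset of a finite-dimensional space. Define
$$
\mathbb D=\{\sigma(\ell),\ \sigma'(\ell),\ x_j\sigma'(\ell):\ \ell\in\mathcal A,\ x_j\not\equiv0\text{ on }\Sigma\}.
$$
By positive homogeneity, each column $\partial u_\theta/\partial\theta_i$, restricted to $\Sigma$, either vanishes on $O$ or is a scalar multiple of an element of $\mathbb D$.

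The set $\mathbb D$ is compact in $C(\Sigma)$. We claim that it does not contain zero. If $\varrho>0$, then $\sigma(\ell)$ and $\sigma'(\ell)$ are nonzero on the nonempty open set $\{\ell\ne0\}$. If $\varrho=0$, they are nonzero on $\{\ell>0\}$. This set is nonempty too. Otherwise $\ell$ would be nonpositive on the convex hull and zero at a relative interior point, hence identically zero. Assumption 2(1) then handles the products with $x_j$, which proves the claim.

By compactness, there are $c_1>0$ and a weak neighborhood $\mathcal N$ such that
$$
\|\chi\|_{L^2(\widehat\nu)}\ge c_1\qquad\text{for all }\chi\in\mathbb D,\ \widehat\nu\in\mathcal N.\tag{16}
$$

**Step 2: oscillating bumps.** Fix a nonzero $\varphi=\partial_1^{k+d}\Phi$ with $\Phi\in C_c^\infty((0,1)^e)$. In the coordinates $z$ of $O$, put $\varphi_i(z)=\varphi(qz-i)$ for $i\in\{0,\dots,q-1\}^e$. These functions have disjoint supports. Every linear combination $G$ of them satisfies
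$$
\|G\|_{\mathcal H^t}\lesssim q^t\|G\|_{L^2},\qquad|\langle v,G\rangle_\Sigma|\lesssim q^{-t}\|v\|_{\mathcal H^t}\|G\|_{L^2},\qquad0\le t\le k+d.\tag{17}
$$
For $t=k+d$, these follow by differentiation and by integration by parts. The other cases follow by interpolation with $t=0$.

We take $G_q=c_2\sum_i\pm\varphi_i$, where the constant $c_2$, which is independent of $q$, normalizes the $L^2$ norm. Then (14) holds for any signs. Its lower bound is the second inequality of (17) with $v=G=G_q$.

**Step 3: choice of signs.** On $O$, each $\chi\in\mathbb D$ is a smooth function plus a smooth multiple of $\ell_+^{k-1}$, with uniform bounds. Therefore $\partial_1^{k-1}\chi$ is a uniformly Lipschitz function plus a smooth multiple of
$$
\mathbf 1_{\{\ell>0\}}(\partial_1\ell)^{k-1}=(\partial_1\ell)^{k-2}\,\partial_1\ell_+.
$$
For a constant $C$ independent of $\ell$, the function $\ell_++Cz_1^2=\max(\ell+Cz_1^2,\,Cz_1^2)$ is convex in $z_1$. Thus $\partial_1\ell_+$ has uniformly bounded variation on every line in that direction. It follows that $\partial_1^{k-1}\chi$ is uniformly bounded and that $\partial_1^k\chi$ is a measure of uniformly bounded mass.

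Integrating by parts $k-1$ times and $k$ times, respectively, gives
$$
\max_i|\langle\chi,\varphi_i\rangle_\Sigma|\lesssim q^{-(k-1)-e},\qquad\sum_i|\langle\chi,\varphi_i\rangle_\Sigma|\lesssim q^{-k}.\tag{18}
$$
Hence $\sum_i\langle\chi,\varphi_i\rangle_\Sigma^2\lesssim q^{-(2k+e-1)}$.

The set $\mathbb D$ is a finite union of Lipschitz images of $\mathcal A$, so it has a $q^{-k-e}$-net in $C(\Sigma)$ with at most $q^C$ elements. Choose the signs independently and uniformly. Hoeffding's inequality and a union bound over the net show that some choice satisfies
$$
\sup_{\chi\in\mathbb D}|\langle\chi,G_q\rangle_\Sigma|\lesssim\epsilon_q.\tag{19}
$$
If $e=1$, the second estimate in (18) gives (19) without the logarithm. If also $\varrho>0$, we may let $O$ be a whole boundary circle. Then $k$ integrations by parts give the same bound for $\sin(q\phi)$, as asserted in Remark 1.

**Step 4: comparison with the operator norm.** Write the columns that do not vanish on $O$ as $t_i\chi_i$, with $t_i\in\mathbb R$ and $\chi_i\in\mathbb D$. Sums over $i$ now run over these columns. By (19),
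$$
|\langle J_\theta h,G_q\rangle_\Sigma|\lesssim\epsilon_q\sum_i|h_it_i|\le\epsilon_q\,|P^{-1/2}h|\Big(\sum_iP_{ii}t_i^2\Big)^{1/2}.
$$
Choose a $(c_1/2)$-net $v_1,\dots,v_L\in\mathbb D$ in the uniform norm. Its size $L$ depends only on $\mathbb D$ and $c_1$. Put $\bar v_l=v_l/\|v_l\|_{L^2(\widehat\nu)}$. By (16), each $\chi_i$ satisfies $\langle\chi_i,\bar v_l\rangle_{L^2(\widehat\nu)}\ge c_1/2$ for some $l$. Consequently,
$$
\sum_iP_{ii}t_i^2\le\frac4{c_1^2}\sum_{l=1}^L\sum_iP_{ii}\langle t_i\chi_i,\bar v_l\rangle_{L^2(\widehat\nu)}^2\le\frac{4L}{c_1^2}\,\|J_\theta P^{1/2}\|^2_{\ell^2\to L^2(\widehat\nu)}.
$$
This proves (15). ∎

## C Supplement for upper bound analysis

This section uses three known techniques: ridge representations of Sobolev functions [24], spectral filter estimates [25], and linearization of wide networks [21, 26]. The forms we need are Lemmas 2–4 in Section C.3.

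### C.1 Proof of Theorem 2

Extend $u^*$ to a closed manifold containing $\mathcal M$ and truncate its eigenfunction expansion at frequency $\kappa$. The resulting function $\bar u$ satisfies
$$
\|\bar u\|_{\mathcal H^\tau}\lesssim\kappa^{\tau-r},\qquad\|u^*-\bar u\|_{\mathcal H^t}\lesssim\kappa^{t-r}\quad(0\le t\le r).\tag{20}
$$
The trace inequalities of Appendix A and interpolation give
$$
\|\gamma_j(u^*-\bar u)\|_{\mathcal H^t}\lesssim\kappa^{t+j+1/2-r}\quad(0\le t\le\beta_j^*).\tag{21}
$$
With the stated weights, it follows that $\|\mathcal R(u^*-\bar u)\|\lesssim\kappa^{2s-r}$.

Splitting the spectrum of a boundary function $h$ at $\kappa$ shows that
$$
\|h\|_{\mathcal H^{\beta_j^*}}\le\alpha_j^{1/2}\|h\|_{\mathcal H^{(\beta-j)_+}}+\kappa^{2s-\tau}\|h\|_{\mathcal H^{\tau-j-1/2}}.
$$
By Assumption 1 and Lemma 2,
$$
\|v\|_{\mathcal H^{2s}}\lesssim\|\mathcal Rv\|+\kappa^{2s-\tau}\|v\|_{\mathbb H},\qquad v\in\mathbb H.\tag{22}
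$$

Since $1\le\alpha_j\le\alpha_0$, we have $\|\mathcal R\|_{\mathbb H}^2\lesssim\alpha_0$. Thus $\eta\|\mathcal R\|_{\mathbb H}^2\le\frac12$ for small $c$. For both methods, the parameter $\zeta$ of Lemma 3 satisfies
$$
\zeta\asymp\alpha_0\kappa^{-p(\beta)}=\kappa^{-2(\tau-2s)}.
$$
Let $u_T$ be the iterate in $\mathbb H$. By (22), Lemma 3 and the bound $\|(H+\zeta)^{-1/2}\mathcal R^*\|\le1$,
$$
\|u_T-\bar u\|_{\mathcal H^{2s}}\lesssim\kappa^{2s-\tau}\|\bar u\|_{\mathbb H}+\|\mathcal R(u^*-\bar u)\|\lesssim\kappa^{2s-r}.
$$
By (20), the same bound holds for $u_T-u^*$. The number $B$ in Lemma 4 is polynomial in $\kappa$, so that lemma completes the proof. ∎

### C.2 Proof of Theorem 3

Absorb $\sqrt{\eta_t}$ into $\mathcal R_t$, and put $\rho_t=\mathcal R_t(u_t-u^*)$. Then
$$
\begin{aligned}
\|u_{t+1}\|_{\mathbb H}^2&\le\|u_t\|_{\mathbb H}^2-2\langle\mathcal R_tu_t,\rho_t\rangle+(2-c_0)\|\rho_t\|^2\\
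&=\|u_t\|_{\mathbb H}^2-2\langle\mathcal R_tu^*,\rho_t\rangle-c_0\|\rho_t\|^2
\le\|u_t\|_{\mathbb H}^2+c_0^{-1}\|\mathcal R_tu^*\|^2.
\end{aligned}
$$
Therefore
$$
\|u_T\|_{\mathbb H}^2\le c_0^{-1}\sum_{t<T}\|\mathcal R_tu^*\|^2.\tag{23}
$$
Choose $v_1\in\mathbb H$ with $|v_1|\ge1$ on $\partial\mathcal M$. The boundary weight of $\mathcal R_t$ is at most $\|\mathcal R_tv_1\|^2\le2\|v_1\|_{\mathbb H}^2$. The form $Q_0$ vanishes at $u^*$, so $\|\mathcal R_tu^*\|\lesssim\|g_0\|_{L^\infty}$. Hence $\|u_T\|_{\mathbb H}\lesssim\sqrt T\,\|g_0\|_{L^\infty}$.

For the trace loss, $\|\mathcal Rv\|\asymp\|v\|_{\mathcal H^{2s}}$. Lemma 3 with $\bar u=u_T$ and $\zeta\asymp1/T'$ gives
$$
\|u'_{T'}-u_T\|_{\mathcal H^{2s}}\lesssim(T')^{-1/2}\|u_T\|_{\mathbb H}+\|u^*-u_T\|_{\mathcal H^{2s}}.
$$
The assertion follows. ∎

### C.3 Auxiliary lemmas

**Lemma 2.** Let $\mathbb H$ be the space of functions
$$
x\mapsto\int\Big[c^a\,\sigma(w\cdot x+b)+(c^w\cdot x+c^b)\,\sigma'(w\cdot x+b)\Big]\,d\pi(w,b),\qquad x\in\mathcal M,
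$$
with the quotient norm induced by $(c^a,c^w,c^b)\in L^2(\pi;\mathbb R^{D+2})$. Then $\mathbb H=\mathcal H^\tau(\mathcal M)$, with equivalent norms.

*Proof.* Put $\tau'=k+(D-1)/2$. By the trace theorem, $\mathcal H^\tau(\mathcal M)$ is the restriction of $H^{\tau'}(\mathbb R^D)$.

Let $v\in H^{\tau'}(\mathbb R^D)$. Fourier inversion in polar coordinates gives
$$
v(x)=\int_{\mathbb S^{D-1}}h_w(w\cdot x)\,dw,\qquad\widehat h_w(\rho)=c_D|\rho|^{D-1}\widehat v(\rho w).
$$
By Plancherel's identity, $\int\|h_w\|_{H^k(\mathbb R)}^2\,dw\lesssim\|v\|_{H^{\tau'}}^2$. For $|t|<R_0$, the difference
$$
h_w(t)-\frac1{k!}\int_{-R_0}^{R_0}h_w^{(k)}(-b)\,\sigma'(t+b)\,db
$$
has zero $k$-th derivative. It is thus a polynomial of degree less than $k$, with coefficients bounded by $C\|h_w\|_{H^k}$. For $b\in[R_0,2R_0]$, we have $\sigma'(t+b)=k(1+\varrho)(t+b)^{k-1}$. Integrals of these functions against $L^2$ densities represent all such polynomials, with a bounded right inverse. This proves $\|v\|_{\mathbb H}\lesssim\|v\|_{H^{\tau'}}$.

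Conversely, integrate a representation first in $b$. This expresses an element of $\mathbb H$ through functions $\int h_w(w\cdot x)\,dw$ and their products with coordinates. After extension from $(-R_0,R_0)$, the quantity $\int\|h_w\|^2_{H^k(\mathbb R)}dw$ is bounded by a constant times the squared norm of the coefficients. The frequencies $|\rho|\le1$ contribute a function whose derivatives of each order are bounded. The frequencies $|\rho|>1$ contribute an element of $H^{\tau'}(\mathbb R^D)$, by the same Plancherel computation. Restriction to $\mathcal M$ completes the proof. ∎

**Lemma 3.** Let $\mathbb H$ be any Hilbert space, and let $\eta\|\mathcal R\|^2_{\mathbb H}\le1$. Run (5) in $\mathbb H$ on $\frac12\|\mathcal Ru-y\|^2$ from $u_0=0$. Put $\Theta=T$ for gradient descent and $\Theta=T^2$ for Nesterov's method. With $H=\mathcal R^*\mathcal R$ and $\zeta=1/(\eta\Theta)$, every $\bar u\in\mathbb H$ satisfies
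$$
\|(H+\zeta)^{1/2}(u_T-\bar u)\|_{\mathbb H}\le\sqrt{5\zeta}\,\|\bar u\|_{\mathbb H}+4\|(H+\zeta)^{-1/2}\mathcal R^*(y-\mathcal R\bar u)\|_{\mathbb H}.
$$

*Proof.* Let $r_T(z)$ be the $T$-th iterate for the scalar loss $zx^2/2$, with unit step size and $x_0=1$. This is a polynomial of degree $T$ with $r_T(0)=1$. Put $\phi_T(z)=(1-r_T(z))/z$. On $[0,1]$,
$$
|r_T|\le1,\qquad z\,r_T^2\le4/\Theta,\qquad|\phi_T|\le2\Theta.
$$
For gradient descent, these follow from $r_T=(1-z)^T$.

For Nesterov's method, put $v_t=x_{t-1}+\frac{t+1}2(x_t-x_{t-1})$. The standard Lyapunov inequality [27] reads $\frac{(t+1)^2}4zx_t^2+v_t^2\le1$ for $t\ge1$. It gives the second bound. It also gives the first, since $x_t$ is a convex combination of $x_{t-1}$ and $v_t$. The third follows from Markov's polynomial inequality $\|r_T'\|_{L^\infty[0,1]}\le2T^2$.

Now apply spectral calculus to the identity
$$
u_T-\bar u=-r_T(\eta H)\bar u+\eta\,\phi_T(\eta H)\mathcal R^*(y-\mathcal R\bar u),
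$$
using $(z/\eta+\zeta)r_T^2\le5\zeta$ and $(z+\eta\zeta)|\phi_T|\le4$. ∎

**Lemma 4.** Let $\mathbb H$ be as in Lemma 2, with $\eta\le1$ and $\eta\|\mathcal R\|_{\mathbb H}^2\le\frac12$. Put $B=2+T+\|\mathcal R\|_{C^{2s}}+\|y\|$. Let $\theta_t$ follow (5) from the standard initialization, and let $u_t$ be the corresponding iteration in $\mathbb H$. If $N\ge C_\delta B^C$, then with probability at least $1-\delta$,
$$
\|u_{\theta_T}-u_T\|_{\mathcal H^{2s}}\lesssim B^CN^{-1/2}.
$$
On this event, $(\theta_t)$ is a momentum trajectory with $\Lambda=18$ and $P_t=\eta I$. For gradient descent, it is also a descent trajectory.

*Proof.* Rescale $\mathcal R$ and $y$ so that $\eta=1$.

**Step 1: propagation of errors.** For a convex quadratic $F$ with Hessian at most $I$, the iterates $x_t$ of (5) satisfy
$$
F(x_{t+1})+\tfrac12|x_{t+1}-x_t|^2\le F(x_t)+\tfrac12\mathfrak m_t^2|x_t-x_{t-1}|^2.\tag{24}
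$$
This follows by adding the descent inequality and the convexity inequality at the extrapolated point. Applied to the homogeneous recursion, (24) shows that an error of norm one, inserted at one step, changes each later iterate by at most $3T$.

**Step 2: the linearized network.** Put $J=J_{\theta_0}$. The operators $K_N=\mathcal RJ(\mathcal RJ)^*$ and $J(\mathcal RJ)^*$ have means $K=\mathcal R\mathcal R^*$ and $\mathcal R^*$. We regard the second operator as mapping into $\mathcal H^{2s}$. Each is an average of $N/2$ independent operators of Hilbert–Schmidt norm at most $CB^2$. By Chebyshev's inequality, both deviations are at most $C_\delta B^2N^{-1/2}$ with probability at least $1-\delta$. In particular, $\|K_N\|\le\frac23$ for large $N$.

Let $\widetilde\theta_t$ be the iterates for the linear model $J(\theta-\theta_0)$. Then $\widetilde\theta_t-\theta_0=(\mathcal RJ)^*z_t^N$ and $u_t=\mathcal R^*z_t$, where $z_t^N$ and $z_t$ follow (5) from zero with the gradients $K_Nz-y$ and $Kz-y$. Step 1 gives
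$$
\|z_t\|+\|z_t^N\|\lesssim T^2\|y\|,\qquad\|z_t^N-z_t\|\lesssim T^4\|K_N-K\|\,\|y\|.
$$
Hence $\|J(\widetilde\theta_T-\theta_0)-u_T\|_{\mathcal H^{2s}}\lesssim B^CN^{-1/2}$. By (24), also $|\widetilde\theta_{t+1}-\widetilde\theta_t|\le\|y\|$.

**Step 3: the nonlinear network.** Since $k\ge2s+2$, the derivative $\sigma^{(2s+1)}$ is locally Lipschitz. On the ball $|\theta-\theta_0|\le5T\|y\|$, the Cauchy–Schwarz inequality over the neurons gives
$$
\|J\|_{\ell^2\to C^{2s}}\lesssim1,\qquad\|J_\theta-J_{\theta'}\|_{\ell^2\to C^{2s}}\lesssim B^CN^{-1/2}|\theta-\theta'|.\tag{25}
$$
On this ball, the gradients of the true and linearized losses therefore differ by at most $CB^CN^{-1/2}\|y\|$.

Suppose that $|\theta_i-\widetilde\theta_i|\le\|y\|$ for $i\le t$. Then the extrapolated points up to time $t$ lie in the ball, and Step 1 gives
$$
|\theta_{t+1}-\widetilde\theta_{t+1}|\lesssim T^2B^CN^{-1/2}\|y\|.
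$$
This closes the induction for large $N$. Together with (25) and Step 2, it proves the error estimate.

Finally, $E_t\le9\|y\|^2=18\mathcal J(\theta_0)$. For large $N$, (25) shows that $\|\mathcal RJ_\theta\|\le1$ and that $\nabla\mathcal J$ is $1$-Lipschitz on the ball. This gives (6). For gradient descent, it also gives $\mathcal J(\theta_{t+1})\le\mathcal J(\theta_t)-E_t/2$. ∎

## D Supplement for sampling error analysis

### D.1 Proof of Theorem 4

**Step 1: sampling inequalities.** We use the following consequence of the operator Bernstein inequality [28]. Let a Hilbert norm dominate the $L^2$ norm of a probability measure $\rho$, with $\|1\|\lesssim1$. Suppose that point evaluations have squared norm at most $S$, where $S\ge2$. For $0<\vartheta\le1$, the empirical measure $\widehat\rho$ of at least $CS\vartheta^{-2}\log(S/\delta)$ independent points satisfies, with probability at least $1-\delta$,
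$$
|(\widehat\rho-\rho)(h_1h_2)|\le\vartheta\|h_1\|\,\|h_2\|\qquad\text{for all }h_1,h_2.\tag{26}
$$
We apply this to the norms in (11).

- On $\mathcal M$, take $t=\tau-2s>d/2$, $S\asymp\kappa^d$ and $\vartheta=\frac14$.
- On $\partial\mathcal M$, for each $j<s$, take $t=t_j:=\tau-j-\frac12$ and $S\asymp\kappa^{d-1}$. Use $\vartheta=\frac14$ for least squares and $\vartheta=\frac14\kappa^{-\beta^*}$ for Monte Carlo.

The assumptions on $n$ and $m$ permit these choices. We work on the resulting event, dividing $\delta$ among the finitely many events in the proof.

For $h\in \mathcal E_\kappa$, we have $\|h\|_{t_j,\kappa}^2\le2\|h\|_{L^2}^2$. Thus $\frac12\nu(h^2)\le\nu_m(h^2)\le\frac32\nu(h^2)$. For either choice of $\widehat\Pi$ and every $h$, this implies
$$
\|\widehat\Pi h\|_{\mathcal H^{\beta_j^*}}\le\sqrt2\,\kappa^{\beta_j^*}\|h\|_{L^2(\nu_m)}.\tag{27}
$$

Let $\Pi$ be the orthogonal projection onto $\mathcal E_\kappa$. For least squares, $\widehat\Pi h-\Pi h=\widehat\Pi(h-\Pi h)$, and (26) gives $\|h-\Pi h\|_{L^2(\nu_m)}\lesssim\kappa^{-t_j}\|h\|_{\mathcal H^{t_j}}$. For Monte Carlo, testing against $\mathcal E_\kappa$ in (26) gives $\|\widehat\Pi h-\Pi h\|_{L^2}\le\sqrt2\,\vartheta\|h\|_{t_j,\kappa}$. Since $t_j-\beta_j^*=\tau-2s$, in both cases
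$$
\|\widehat\Pi h-h\|_{\mathcal H^{\beta_j^*}}\le\tfrac12\|h\|_{\mathcal H^{\beta_j^*}}+C\kappa^{2s-\tau}\|h\|_{\mathcal H^{t_j}}.
$$
Let $\mathcal R$ be the residual map of (8). The last estimate, the interior case of (26) and Assumption 1 show that $\|\mathcal R\|_{\mathbb H}\lesssim1$ and that (22) holds.

**Step 2: bias and variance.** Take $\bar u$ from (20). In Lemma 3, $\zeta\asymp\kappa^{-2(\tau-2s)}$. Write
$$
y-\mathcal R\bar u=\mathcal R(u^*-\bar u)+\Xi_I+\Xi_B,
$$
where $\Xi_I$ and $\Xi_B$ are the interior and boundary noise terms.

The function $u^*-\bar u$ does not depend on the sample. Markov's inequality, (20), (21) and (27) therefore give $\|\mathcal R(u^*-\bar u)\|\lesssim\kappa^{2s-r}$ with the required probability.

By (11) and (22), $\|\mathcal Lv\|_{L^\infty}^2\lesssim\kappa^d\langle(H+\zeta)v,v\rangle_{\mathbb H}$. Conditionally on the points,
$$
\mathbb E\|(H+\zeta)^{-1/2}\mathcal R^*\Xi_I\|_{\mathbb H}^2=\frac{\varsigma_I^2}{n^2}\sum_{i=1}^n\sup_{v\ne0}\frac{|\mathcal Lv(x_i)|^2}{\langle(H+\zeta)v,v\rangle_{\mathbb H}}\lesssim\frac{\varsigma_I^2\kappa^d}n.
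$$
Each boundary noise vector has covariance $(\varsigma_B^2/m)I$ in $L^2(\nu_m)$, and $\widehat\Pi$ has rank $O(\kappa^{d-1})$. By (27),
$$
\mathbb E\|\Xi_B\|^2\lesssim\varsigma_B^2\kappa^{2\beta^*+d-1}/m=\varsigma_B^2\kappa^{4s+d-2}/m.
$$

Markov's inequality, Lemma 3 and (22) now give (9) for the iterate in $\mathbb H$. By (27) and Markov's inequality, $\|\mathcal R\|_{C^{2s}}+\|y\|\lesssim\kappa^{\beta^*}$ with the required probability. Lemma 4, applied conditionally on the data, transfers (9) to the network.

To obtain (10), choose
$$
\kappa=c\min\Big\{\Big(\frac n{\varsigma_I^2}\Big)^{\frac1{2r-4s+d}},\ \Big(\frac m{\varsigma_B^2}\Big)^{\frac1{2r+d-2}},\ \Big(\frac n{\log n}\Big)^{\frac1d},\ \Big(\frac m{\log m}\Big)^{\frac1{d-1}}\Big\}.
$$
If $\varsigma_B>0$ is fixed, then $m\gtrsim\kappa^{2r+d-2}$. Since $r>2s$, the Monte Carlo sample condition holds for large $m$.

**Step 3: the minimax lower bound.** We use Assouad's argument [29] with the bumps of (17). Let $g_0=A\sum_i\omega'_i\varphi_i$ on $\partial\mathcal M$, where $A=cq^{1/2-r}$ and the signs $\omega'_i$ are independent and uniform. Set all other data to zero. For small $c$, the solution lies in the unit ball of $\mathcal H^r$.

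Changing one sign changes the law of the observations, in total variation, by at most
$$
C\min\big\{mq^{1-d},\ (mA^2q^{1-d})^{1/2}/\varsigma_B\big\}.
$$
The first bound is the probability that some point falls in the support of the bump. The second is Pinsker's inequality. The minimum is at most $\frac12$ when $q$ is a sufficiently large multiple of
$$
\min\{m^{1/(d-1)},\ (m/\varsigma_B^2)^{1/(2r+d-2)}\}.
$$

Given an estimator $\widehat u$, guess $\omega'_i$ by the sign of $\langle\widehat u,\varphi_i\rangle_{\partial\mathcal M}$. Each guess is wrong with probability at least $\frac14$. Hence at least one eighth of the guesses are wrong with probability at least $\frac17$. On this event, the projection of $\gamma_0\widehat u-g_0$ onto the span of the bumps has $L^2$ norm at least $cA$. By (17) and the trace theorem,
$$
\|\widehat u-u^*\|_{\mathcal H^{2s}}\gtrsim q^{\beta^*}A\asymp q^{2s-r}.
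$$
Some fixed choice of signs has the same lower bound on the probability. This gives the two terms in $m$.

For the terms in $n$, use zero boundary data and $f=A\sum_i\omega'_i\varphi_i$ on $\mathcal M$, with $A=cq^{2s-r}$. The total variation bound becomes $C\min\{nq^{-d},(nA^2q^{-d})^{1/2}/\varsigma_I\}$. We conclude in the same way from $\|\widehat u-u^*\|_{\mathcal H^{2s}}\gtrsim\|\mathcal L\widehat u-f\|_{L^2}$. ∎

### D.2 Proof of Theorem 5

By linearity, we may rescale $u^*$ so that $\gamma_0u^*=G_q$. Put $Q(h)=\|\widehat\Pi^{\rm MC}h\|^2_{\mathcal H^{\beta^*}}$, and let $\alpha_0$ be the weight of this term. Testing the step-size condition on the constant function gives $\eta\alpha_0Q(1)\lesssim1$. Estimate (23) did not use the form of the loss, so
$$
\|u_T\|_{\mathbb H}^2\le T\eta\alpha_0Q(G_q)\lesssim T\,Q(G_q)/Q(1).
$$
On the other hand, (12), (14) with $t=\tau-\frac12$, and Lemma 2 give $\|u_T\|_{\mathbb H}\gtrsim q^{\tau-1/2}$. Since $2\tau-1=p(0)$,
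$$
T\gtrsim q^{p(0)}\,Q(1)/Q(G_q).\tag{28}
$$

Let $\Gamma=\sum_{\omega_i\le\kappa}\omega_i^{2\beta^*}$. Weyl's law gives $\Gamma\asymp\kappa^{2\beta^*+d-1}$. By (14) and $\|G_q\|_{L^\infty}\lesssim1$,
$$
\mathbb EQ(G_q)\lesssim\|\Pi G_q\|^2_{\mathcal H^{\beta^*}}+\frac\Gamma m\lesssim\Gamma\,\|G_q\|^2_{\mathcal H^{-(d-1)/2}}+\frac\Gamma m\lesssim\frac\Gamma m\,(1+mq^{1-d}).\tag{29}
$$

Next, $Q(1)=\|m^{-1}\sum_lZ_l\|^2_{\mathcal H^{\beta^*}}$, where the $Z_l=\sum_{\omega_i\le\kappa}\psi_i(y_l)\psi_i$ are independent. Their mean is the constant function $1$, and $\mathbb E\|Z_l\|^2=\Gamma$. By (11), also $\|Z_l\|^2\lesssim\Gamma$. Expanding the second and fourth moments gives
$$
\mathbb EQ(1)=1+\frac{\Gamma-1}m\asymp1+\frac\Gamma m,\qquad\mathbb E\big[Q(1)^2\big]\lesssim\Big(1+\frac\Gamma m\Big)^2.
$$
The Paley–Zygmund inequality shows that $Q(1)\gtrsim\Gamma/m$ with probability at least some $c_3>0$. By Markov's inequality, $Q(G_q)$ is at most a constant times the right side of (29), outside an event of probability $c_3/2$. Substituting both bounds into (28) proves the theorem. ∎
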